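# Sharp Information-theoretic Analysis of Test Data Sensitivity at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In well-specified Bayesian learning, epistemic uncertainty under the log loss is a conditional mutual information. Futami and Iwata decomposed it into the mutual information per sample and sensitivities between pairs of data points. Their identity leaves the size of the test data sensitivity open, and their asymptotic estimate for it is $o(1/N)$. We extend the decomposition to interactions between the test point and any number $k$ of training points, and we bound these interactions sharply. For every model, prior and sample size, the order-$k$ sensitivity is at most $C_k\,\mathbb E(1+\imath_N^+)^{k+1}/N^{k+1}$ in absolute value, where $\imath_N$ is the information density between the parameter and the training data. No smoothness or bounded likelihood ratio is required, and no lower moment suffices. Over models with $K$ parameter values, the worst case has order $\min\{\ln K/N,(\ln K/N)^{k+1}\}$. For regular $d$-dimensional models, the test data sensitivity equals $(d+o(1))/(2N^2)$. We also give consequences for the generalization error and for meta-learning.

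## 1 Introduction

A Bayesian prediction is uncertain for two reasons. The data are noisy, which gives aleatoric uncertainty, and the training set is finite, which gives epistemic uncertainty. Xu and Raginsky [1] formalized this distinction in **Bayesian learning**, where the parameter $W$ is drawn from the prior and the model is well specified. Under the log loss, the epistemic part is a **conditional mutual information (CMI)**. They bounded it by the mutual information (MI) per training point, $I(W;Z^N)/N$.

Futami and Iwata [2] turned this bound into an identity. The gap consists of two terms. One is the **sensitivity** between the test point and a training point, and the other collects sensitivities among training points. The identity tells us that the test data sensitivity is at most $I(W;Z^N)/N$. Using asymptotic expansions for parametric models, they also estimated it as $o(1/N)$. Neither statement gives its actual order, its dependence on the complexity of the model, or the effect of several training points acting together.

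We answer these questions. Theorem 1 gives a decomposition of the CMI to any order, with the identity of [2] as its first case, and bounds the sensitivity of each order without regularity assumptions. The bounds are the main contribution. They rest on a new inequality: the interaction information of $p$ conditionally i.i.d. observations is at most a constant times the $p$-th moment of the Kullback–Leibler (KL) loss of any predictor.

Theorem 2 shows that these bounds are optimal up to constants depending only on the order. Theorems 3 and 4 give rates in terms of dimension and the leading asymptotics of every term in the decomposition of [2]. Finally, we apply the results to the generalization error and to the sensitivity between tasks in meta-learning.

## 2 Preliminaries

All spaces are standard Borel. We write $x^+=\max(x,0)$, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\Delta x_n=x_{n+1}-x_n$. The positive constants $c_k,C_k$ depend only on $k$ and may change between occurrences.

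### 2.1 Bayesian Learning

Let $W$ have prior $\pi$ on $\mathcal W$. Given $W=w$, the training points $Z_1,Z_2,\dots$ and the test point $Z$ are i.i.d. with law $P_w$. Write $Z^n=(Z_1,\dots,Z_n)$ and
$$F_n=I(W;Z^n),\qquad F_0=0.$$
Our only standing assumption is $F_1<\infty$, which gives $F_n\le nF_1<\infty$. The **information density** is
$$\imath_n=\imath(W;Z^n)=\ln\frac{d\pi(\cdot\mid Z^n)}{d\pi}(W),\qquad \mathbb E\,\imath_n=F_n .$$

In supervised learning, $Z=(X,Y)$ with $X$ independent of $W$. The CMI is then
$$I(W;Y|X,Z^N)=I(W;Z|Z^N)=\Delta F_N.$$
We use the supervised structure only to make this identification.

Let $Z^{N\setminus n}$ be the training set without $Z_n$. The test data sensitivity of [2] is $I_n=I(Z;Z_n|Z^{N\setminus n})$. By exchangeability it does not depend on $n$, and it equals $\Delta F_{N-1}-\Delta F_N$. Theorem 1 of [2] can be written as
$$I(W;Y|X,Z^N)=\frac{F_N}{N}-I_n-T_N,\qquad T_N=\frac1N\sum_{i=1}^{N-1}i\,I(Z_{i+1};Z_i|Z^{i-1}).\tag{1}$$

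### 2.2 Bayesian Meta-learning

In the hierarchical setting of [3], a hyperparameter $U$ is drawn first. Given $U$, the task parameters $W_1,\dots,W_M,W$ are i.i.d. Task $m$ generates a dataset $Z^{N,(m)}$ of size $N$, and $Z^{NM}$ denotes all $M$ datasets. The meta-test parameter $W$ generates $Z^N$ and $Z$.

## 3 Sharp Characterization of CMI

All theorems are proved in the appendices.

### 3.1 Higher-order Decomposition of CMI

To describe several training points acting together, we iterate the removal of one point.

**Definition 1.** For $0\le k\le N$, the sensitivity of order $k$ is
$$S_k(N)=(-1)^k\Delta^{k+1}F_{N-k}.$$

Thus $S_0(N)$ is the CMI, $S_1(N)=I_n$, and $S_k(N)=S_{k-1}(N-1)-S_{k-1}(N)$. For example, $S_2(N)$ is the change in the value of one training point when another is removed. Up to the sign convention, $S_k(N)$ for $k\ge1$ is McGill's interaction information [4] of the test point and $k$ training points, given the remaining points. Put
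$$\Lambda_p(N)=\frac{\|1+\imath_N^+\|_p}{N}.$$

The following is our main result.

**Theorem 1.** *For every model and prior, and all $1\le k\le N$, the following hold.*

*(i) For $k\le m\le N$,*
$$
\begin{aligned}
I(W;Y|X,Z^N)={}&\frac1m I(W;Z^N|Z^{N-m})-\frac1m\sum_{j=1}^{k-1}\binom{m+1}{j+1}S_j(N)\\
&-\frac1m\sum_{l=0}^{m-k}\binom{m-l}{k}S_k(N-l).
\end{aligned}\tag{2}
$$

*(ii) For every possibly randomized estimator $\widehat Q$ of $P_W$ computed from $Z^{N-k}$,*
$$|S_k(N)|\le C_k\,\mathbb E\big[\mathrm{KL}(P_W\|\widehat Q)^{k+1}\big].\tag{3}$$

*(iii) We have*
$$|S_k(N)|\le C_k\,\Lambda_{k+1}(N)^{k+1}=C_k\frac{\mathbb E(1+\imath_N^+)^{k+1}}{N^{k+1}}.\tag{4}$$
*If $m\le N/2$, the last term of Eq. (2) has absolute value at most $C_km^k\Lambda_{k+1}(N)^{k+1}$.*

Taking $k=1$ and $m=N$ in Eq. (2) recovers Eq. (1). Part (i) is a summation by parts, and the substance of the theorem lies in (ii) and (iii). Their order-zero counterparts are the familiar bounds $S_0(N)\le\mathbb E\,\mathrm{KL}(P_W\|\widehat Q)$ and $S_0(N)\le\mathbb E\,\imath_N/N$. Each further training point in the interaction raises the exponent by one. The laws $P_w$ may have different supports, so noiseless models are included.

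Corollary 1 of [2] bounds the CMI from above by $F_N/N-T_N$. Eqs. (1) and (4) supply the reverse bound.

**Corollary 1.** *With a universal constant $C$,*
$$\frac{F_N}{N}-T_N-C\,\frac{\mathbb E(1+\imath_N^+)^2}{N^2}\le I(W;Y|X,Z^N)\le\frac{F_N}{N}-T_N .$$

### 3.2 Optimality

It is natural to ask whether the moment in Eq. (4) can be replaced by the MI, or its exponent reduced. Neither is possible.

**Theorem 2.** *Let $N>k\ge1$.*

*(i) For every $K\ge2$, the supremum $S^*$ of $|S_k(N)|$ over all models and priors with $|\mathcal W|\le K$ satisfies*
$$c_k\min\Big\{\frac{\ln K}{N},\Big(\frac{\ln K}{N}\Big)^{k+1}\Big\}\le S^*\le C_k\min\Big\{\frac{\ln K}{N},\Big(\frac{\ln K}{N}\Big)^{k+1}\Big\}.$$

*(ii) For every $1\le q<k+1$, there is a finite model with $\|1+\imath_N^+\|_q\le C_k$ and $|S_k(N)|\ge c_kN^{-q}$.*

For $k=1$ and $N\ge\ln K$, Eq. (1) gives $I_n\le\ln K/N$, whereas the true worst case is of the order of its square. Part (ii) with $q=1$ shows that $I_n$ can be of order $1/N$ while the MI stays bounded. An inverse-square bound therefore needs more than the mean of the information density.

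### 3.3 Asymptotic Behavior

In parametric models, $\imath_N$ typically grows like $\ln N$. Eq. (3) lets us remove this logarithm. Define the Hellinger distance by
$$h(w,w')^2=\int\big(\sqrt{dP_w}-\sqrt{dP_{w'}}\big)^2.$$
For $\varepsilon\ge0$, let the **local entropy** $\mathsf d(\varepsilon)$ be the supremum of $\ln|A|$ over sets $A\subseteq\mathcal W$ whose pairwise distances all lie in $(r/8,5r]$ for some $r>\varepsilon$.

**Theorem 3.** *Suppose that*
$$\mathrm{KL}(P_w\|P_{w'})\le\kappa\,h(w,w')^2\quad\text{for all }w,w'.\tag{5}$$
*Then, for every prior, every $\varepsilon\ge0$ and all $N>k\ge1$,*
$$|S_k(N)|\le C_k\,\kappa^{k+1}\Big(\varepsilon^2+\frac{1+\mathsf d(\varepsilon)}{N}\Big)^{k+1}.$$

The relatively finite variance condition used in [2, Theorem 3] implies Eq. (5) when its constant is uniform and the divergences are finite; see Appendix D. The local entropy takes the place of the parametric assumptions behind the expansions used there. Volume comparison gives two useful cases for a set $\mathcal W$ inside a ball of radius $R$ in $\mathbb R^d$.

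- If $h(w,w')\le L\|w-w'\|$, then $\mathsf d(\varepsilon)\le d\ln(1+16LR/\varepsilon)$. Hence $I_n=O((d\ln N/N)^2)$. The model may be singular or unidentifiable.
- If also $h(w,w')\ge L'\|w-w'\|$ with $L'>0$, then $\mathsf d(0)\le d\ln(1+80L/L')$. Hence $S_k(N)=O(N^{-k-1})$ for each $k$, uniformly over priors.

The bound at order $k+1$ lets us find the leading constant at order $k$.

**Theorem 4.** *Suppose that $F_N=\lambda\ln N+c+o(1)$ and that $S_k(N)=O(N^{-k-1})$ for each $k\ge1$. The latter holds under Eq. (5) if $\mathsf d(0)<\infty$. Then, for every $k\ge0$,*
$$S_k(N)=\frac{k!\,\lambda+o(1)}{N^{k+1}}.$$
*In particular, the two sensitivity terms of Eq. (1) are*
$$I_n=\frac{\lambda+o(1)}{N^2},\qquad T_N=\frac{\lambda\ln N+c-\lambda+o(1)}{N}.$$

For smooth regular models, the assumed expansion of $F_N$ is that of Clarke and Barron [5], with $\lambda=d/2$. Its $o(1)$ error cannot be differenced directly, and Theorem 1 provides the missing control. Note that when $\lambda>0$, both $F_N/N$ and $T_N$ have order $\ln N/N$, rather than the order $1/N$ stated in [2, Sec. 3.3]. Their logarithms cancel in Eq. (1).

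### 3.4 Linear Regression Model

Consider the example of [2], in which $W\sim\mathcal N(0,\alpha^{-1}\mathrm{Id})$ and $Y|X,W\sim\mathcal N(W^\top\phi(X),\beta^{-1})$. Its parameter space is unbounded, so we use Eq. (3) directly in place of Eq. (5).

**Theorem 5.** *Assume $\mathbb E\|\phi(X)\|^2<\infty$, and let $r\ge1$ be the rank of $\Sigma=\mathbb E[\phi(X)\phi(X)^\top]$. Then Theorem 4 applies with $\lambda=r/2$. In particular, $N^2I_n\to r/2$.*

Thus the averaged sensitivity depends on the feature map, to leading order, only through its rank.

## 4 Sharp Characterization of Generalization Error

Let $R_N=H[Y|X,Z^N]$ be the Bayesian risk under the log loss, and assume that $H[Y|X,W]$ is finite. Then $R_N=H[Y|X,W]+S_0(N)$. The leave-$j$-out cross-validation loss has mean $R_{N-j}$. Expanding Definition 1 and applying Eq. (4) gives the following.

**Corollary 2.** *For $1\le k\le N$,*
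$$\Big|R_N-\sum_{j=1}^k(-1)^{j-1}\binom kjR_{N-j}\Big|=|S_k(N)|\le C_k\Lambda_{k+1}(N)^{k+1}.$$

Averaged over the prior, leave-one-out validation therefore has bias at most $C\Lambda_2(N)^2$. A fixed linear combination of the first $k$ validation losses has bias of order $k+1$.

## 5 Sharp Characterization of CMI in Meta-learning

The meta-learning decomposition [2, Theorem 6] contains a test task sensitivity and a test data sensitivity. Both are of second order.

**Corollary 3.** *Let $Z^{N(M\setminus m)}$ denote the meta-training data without task $m$. With a universal constant $C$,*
$$\frac1{NM}\sum_{m=1}^M I(Z^N;Z^{N,(m)}|Z^{N(M\setminus m)})\le C\,\frac{\mathbb E\big(1+\imath(U;Z^{NM})^+\big)^2}{NM^2},$$
$$\frac1N\sum_{n=1}^N I(Z;Z_n|Z^{N\setminus n},Z^{NM})\le C\,\frac{\mathbb E\big(1+\imath(W;Z^N|Z^{NM})^+\big)^2}{N^2}.$$

For the first bound, apply Eq. (4) with $k=1$, with $U$ as the parameter and whole datasets as observations. For the second, apply it with the law of $W$ given $Z^{NM}$ as the prior, and average. The information density under this prior is $\imath(W;Z^N|Z^{NM})$.

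## 6 Related Work

The closest work is [2], which builds on [1, 3]. Reeves and Pfister [6] also study the first and second differences of the MI and relate them to posterior correlation and phase transitions. For Gaussian channels, derivatives of the MI in the signal-to-noise ratio can be expressed and bounded through posterior moments [7, 8]. Eq. (3) is an analogue for arbitrary observation models and an integer sample size, where a single observation may change the posterior completely.

Chain-rule arguments in correlation rounding [9] and in finite de Finetti theorems [10] make a conditional dependence small for some, or for a random, number of conditioning variables. Similarly, Eq. (1) controls the weighted sum $\sum_{i\le N}iS_1(i)$. Our bounds hold at each sample size. The value of additional observations has also been measured by deficiency [11] and by sample amplification [12]. These compare all bounded decision problems, and they give order $\sqrt d/N$ for one extra observation in the Gaussian location model.

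Our proofs borrow several classical devices: averaging of predictive distributions [13], Garsia's inequality for increasing processes [14], the Le Cam–Birgé argument for Hellinger balls [15], and a standard Tauberian interpolation between differences. We include the short arguments needed. To our knowledge, the moment inequality in Proposition 1 below is new.

## 7 Conclusion

We extended the sensitivity decomposition of the CMI to every order and proved bounds that are optimal in the sample size and in the number of parameter values. The higher-order bounds also determine the leading constant of the original pairwise sensitivity. We have not optimized the constants $C_k$. The analysis concerns exact inference in well-specified models, and the misspecified case remains open.

## A A Moment Inequality for Interaction Information

**Proposition 1.** *For every integer $p\ge2$ and every probability measure $Q$,*
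$$|\Delta^pF_0|\le C_p\,\mathbb E\big[\mathrm{KL}(P_W\|Q)^p\big].$$

We write $\Delta^pF_0$ as the mean of a mixed Taylor remainder. When no subset of the observations changes the likelihood much, a power series bounds the remainder. Otherwise, we condition on a minimal subset that does and use induction.

### A.1 Notation

Write $\mu[f]=\int f\,d\mu$ for integrals over $w$, and $\mathbb E_Q$ for expectation over independent $z_i\sim Q$. Let $D(w)=\mathrm{KL}(P_w\|Q)$. We may assume $\pi[D^p]<\infty$ and, after removing a null set, $D<\infty$ everywhere. Choose a jointly measurable finite density $\ell(w,z)=dP_w/dQ$. Put
$$\Phi(x)=x\ln x,\qquad \Psi(x)=x\ln x-x+1,$$
with $\Phi(0)=0$ and the principal branch on $\operatorname{Re}x>0$. Define
$$u=\ell-1,\qquad b=\min(u,1)-\mathbb E_Q\min(u,1),\qquad g=u-b,$$
$$\omega=b^2+|g|+\Psi(\ell),\qquad v(w)=\mathbb E_Q\,\omega(w,z).$$
Then $|b|\le2$, $\mathbb E_Qb=0$, and $g=(u-1)^+-\mathbb E_Q(u-1)^+$. Both $\min(u,1)^2$ and $(u-1)^+$ are at most $\min(u^2,|u|)\le3\Psi(1+u)$. Since $\mathbb E_Q\Psi(\ell)=D$, we obtain
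$$v\le10D.\tag{6}$$

For $f\in\{\ell,b,g,\omega\}$, write $f_i=f(\cdot,z_i)$ and $f_A=\prod_{i\in A}f_i$. Set $L_A=\pi[\ell_A]$ and $y_A=\pi[\omega_A]$, so that $y_\emptyset=1$.

Let $J$ be a finite index set, $\mu$ a finite positive measure, and $\theta$ a complex function of $w$ with $\|\theta\|_\infty<\ln2$. Define
$$\mathcal R_J(\mu,\theta)=\sum_{\substack{A,V\subseteq J\\A\cap V=\emptyset}}(-1)^{|J|-|A|}\,\partial_V\,\Phi\Big(\mu\big[\ell_A\,e^{\theta+\sum_{i\in V}\zeta_ib_i}\big]\Big)\Big|_{\zeta=0},\tag{7}$$
where $\partial_V=\prod_{i\in V}\partial/\partial\zeta_i$. The masses $\mu[\ell_A]$ are finite almost surely. For small $\zeta$, the argument of $\Phi$ either has positive real part or vanishes identically, so Eq. (7) is well defined.

Take $\mu=\pi$, $\theta=0$ and $|J|=p$. We have
$$\mathbb E_Q\Phi(L_A)=|A|\,\pi[D]-F_{|A|}.$$
By Cauchy's estimate, each term of Eq. (7) is at most $C_pL_A(1+|\ln L_A|)$ in absolute value, so it is integrable. If $i\in V$, the term is linear in $b_i$ and otherwise independent of $z_i$, so its mean is zero. The $p$-th difference also annihilates the linear function $|A|\pi[D]$. Hence
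$$\mathbb E_Q\mathcal R_J(\pi,0)=-\Delta^pF_0.\tag{8}$$

### A.2 Products over Overlapping Sets

**Lemma 1.** *Let $A_1,\dots,A_r$ have union $T$, and let $s\ge0$. Let $\mathcal E$ be an event on which $y_B\le1$ whenever $B\subseteq A_a\cap\bigcup_{a'\ne a}A_{a'}$ for some $a$. Then*
$$\mathbb E_Q\Big[1_{\mathcal E}\,\pi[\omega_{A_1}v^s]\prod_{a=2}^ry_{A_a}\Big]\le r\,\pi[v^{|T|+s}].$$

*Proof.* Write the product as an integral over $w_1,\dots,w_r$, and split it according to which $v(w_a)$ is largest. Fix that point, and call its value $\delta$. Bound the factor $v^s$ by $\delta^s$, and then relabel the sets so that the fixed point is $w_1$. The other points are now integrated over $\{v\le\delta\}$.

Put $O_a=A_a\cap(A_1\cup\dots\cup A_{a-1})$. We have $1_{\mathcal E}\le\prod_{a\ge2}1\{y_{O_a}\le1\}$. For $a=r,r-1,\dots,2$, integrate over the variables indexed by $A_a\setminus O_a$. Among the remaining factors, these variables occur only in
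$$1\{y_{O_a}\le1\}\,\pi[\omega_{A_a}1\{v\le\delta\}].$$
The integral of this factor is at most
$$1\{y_{O_a}\le1\}\,y_{O_a}\,\delta^{|A_a\setminus O_a|}\le\delta^{|A_a\setminus O_a|}.$$
Finally, $\omega_{A_1}(w_1)$ integrates to $\delta^{|A_1|}$. The total is at most $v(w_1)^{|T|+s}$. Integrate over $w_1$ and sum over the $r$ choices. ∎

### A.3 Bound on the Remainder

**Lemma 2.** *Let $|J|=j\ge0$ and $\rho_j=1/(j+2)$. For every probability measure $\pi$ and every $\theta$ with $\|\theta\|_\infty\le\rho_j$,*
$$\mathbb E_Q|\mathcal R_J(\pi,\theta)|\le C_j\,\pi[v^j].$$

Together with Eqs. (6) and (8), this proves Proposition 1.

*Proof.* We use induction on $j$. All constants below depend only on $j$. Since $|\theta|\le1/2$, we have $|e^\theta-1|<2/3$. This settles $j=0$, where $\mathcal R_\emptyset=\Phi(\pi[e^\theta])$.

Let $j\ge1$ and assume $\pi[v^j]<\infty$. Set $\eta=(16\cdot3^j)^{-2}$. The following events cover the sample space:
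$$\mathcal G=\{y_A\le\eta\text{ for all }\emptyset\ne A\subseteq J\},$$
$$\mathcal B_T=\{y_T>\eta,\ \ y_A\le\eta\text{ for all }\emptyset\ne A\subsetneq T\},\qquad\emptyset\ne T\subseteq J.$$

**Step 1: the event $\mathcal G$.** Let $(f_{i,0},f_{i,1},f_{i,2})=(1,b_i,g_i)$. For $\gamma\in\{0,1,2\}^J$, put $x_\gamma=\pi[e^\theta\prod_if_{i,\gamma_i}]$. Then
$$G(t):=\pi\Big[e^\theta\prod_{i\in J}(1+t_ib_i+t_i^2g_i)\Big]=\sum_\gamma x_\gamma t^\gamma .$$
For $\gamma\ne0$, let $A=\{i:\gamma_i\ge1\}$ and $B=\{i:\gamma_i=2\}$. The Cauchy–Schwarz inequality gives, on $\mathcal G$,
$$|x_\gamma|\le2\pi[\sqrt{\omega_A\omega_B}]\le2\sqrt{y_Ay_B}\le2\sqrt\eta .$$
Thus $\sum_{\gamma\ne0}|x_\gamma|\le1/8$. Since $|x_0-1|<2/3$, we have $\Phi(x_0+x)=\sum_ma_mx^m$ for $|x|\le1/4$, with $|a_m|\le C4^m$. The resulting expansion of $\Phi(G(t))$ converges absolutely on the closed unit polydisc.

The remainder $\mathcal R_J(\pi,\theta)$ is obtained from $\Phi(G(t))$ by applying $f\mapsto f(1)-f(0)-f'(0)$ in each variable. Indeed, $1+tb_i+t^2g_i$ equals $\ell_i$ at $t=1$ and agrees with $e^{tb_i}$ to first order at $t=0$. This functional sends $1$ and $t$ to zero and every higher power to one.

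Call a tuple $(\gamma^1,\dots,\gamma^m)$ of nonzero multi-indices *admissible* if $\sum_a\gamma^a_i\ge2$ for every $i\in J$. We have shown that
$$\mathcal R_J(\pi,\theta)=\sum_ma_m\sum_{\text{admissible }m\text{-tuples}}x_{\gamma^1}\cdots x_{\gamma^m}.$$
Every admissible tuple has an admissible subtuple of some length $r\le2j$. Choose its positions and sum freely over the other entries. Since $\sum_{m\ge r}4^m\binom mr8^{-(m-r)}<\infty$, we get
$$|\mathcal R_J(\pi,\theta)|\le C\sum_{r\le2j}\ \sum_{\text{admissible }r\text{-tuples}}|x_{\gamma^1}\cdots x_{\gamma^r}|.\tag{9}$$

Fix an admissible $r$-tuple and points $w_1,\dots,w_r$. For each $i$,
$$\prod_{a=1}^r|f_{i,\gamma_i^a}(w_a)|\le2^r\sum_{\emptyset\ne E\subseteq\{1,\dots,r\}}\ \prod_{a\in E}\omega_i(w_a).\tag{10}$$
To see this, suppose first that some $\gamma^a_i=2$. Take $E=\{a:\gamma_i^a=2\}$ and bound all other factors by $2$. Otherwise there are at least two factors $b_i$. Apply $|b_i(w)b_i(w')|\le\omega_i(w)+\omega_i(w')$ to two of them and bound the rest by $2$.

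Multiply Eq. (10) over $i$ and integrate over $w_1,\dots,w_r$. Each product in Eq. (9) is then at most a constant times a sum of boundedly many products $y_{A_1}\cdots y_{A_r}$ with $\bigcup_aA_a=J$. Lemma 1 with $s=0$ gives
$$\mathbb E_Q[1_{\mathcal G}|\mathcal R_J(\pi,\theta)|]\le C\pi[v^j].$$

**Step 2: conditioning on $T$.** Fix a nonempty $T\subseteq J$, and let $J'=J\setminus T$ and $s=|J'|\le j-1$. The event $\mathcal B_T$ depends only on $z_T=(z_i)_{i\in T}$. By Eq. (7),
$$\mathcal R_J(\pi,\theta)=\sum_{\substack{A,V\subseteq T\\A\cap V=\emptyset}}(-1)^{|T|-|A|}\,\partial_V\mathcal R_{J'}(\ell_A\pi,\theta_\zeta)\big|_{\zeta=0},\qquad\theta_\zeta=\theta+\sum_{i\in V}\zeta_ib_i .$$
Express each derivative by Cauchy's formula on the circles $|\zeta_i|=(\rho_{j-1}-\rho_j)/(2j)$. On and inside these circles, $\|\theta_\zeta\|_\infty\le\rho_{j-1}\le\rho_s$. Also, $\theta_\zeta$ does not depend on $z_{J'}$.

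Terms with $L_A=0$ vanish and are omitted. For the others, put $\pi_A=\ell_A\pi/L_A$. From $\Phi(Lx)=L\Phi(x)+(L\ln L)x$ and $\ell_i-1-b_i=g_i$, we have
$$\mathcal R_{J'}(\ell_A\pi,\theta_\zeta)=L_A\mathcal R_{J'}(\pi_A,\theta_\zeta)+(\ln L_A)\,\pi[\ell_Ae^{\theta_\zeta}g_{J'}].$$
Integrate the absolute value over $z_{J'}$. Use the induction hypothesis for $\pi_A$ in the first term, and $\mathbb E_Q|g|\le v$ in the second. This yields
$$\mathbb E_Q\big[|\mathcal R_J(\pi,\theta)|\,\big|\,z_T\big]\le C\sum_{A\subseteq T}(1+|\ln L_A|)\,\pi[\ell_Av^s].\tag{11}$$

**Step 3: removing the logarithm.** For $x\ge0$ and $L>0$,
$$x(1+|\ln L|)\le C\big(1+\Psi(x)+L+(x/L)^{1/j}\big).\tag{12}$$
This follows from Young's inequality $xa\le\Psi(x)+e^a-1$. Taking $a=1$ bounds $x$. If $L\ge1$, take $a=\ln L$. If $L<1$ and $x>0$, use $x\ln(1/L)\le1+x\ln(x/L)$ and take $a=j^{-1}\ln(x/L)$.

The function $1+\Psi(x)$ is within universal factors of the submultiplicative function $(1+x)(1+(\ln x)^+)$. For $A\subseteq T$, it follows that
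$$1+\ell_A+\Psi(\ell_A)\le C\prod_{i\in T}(1+\omega_i)=C\sum_{B\subseteq T}\omega_B .$$
In particular, $L_A\le C\sum_{B\subseteq T}y_B$.

Write $\bar v=\pi[v^j]^{1/j}$. Since $\pi[\ell_A/L_A]=1$ and $(1+s)/j\le1$, Hölder's inequality gives $\pi[(\ell_A/L_A)^{1/j}v^s]\le\bar v^s$. Also $\pi[v^s]\le\bar v^s$. By Eq. (12) with $x=\ell_A$ and $L=L_A$, the right-hand side of Eq. (11) is at most
$$C\sum_{B\subseteq T}\big(\pi[\omega_Bv^s]+\bar v^s\,y_B\big).\tag{13}$$

**Step 4: integrating over $\mathcal B_T$.** For $B\subseteq T$ and $s'\in\{0,s\}$, we claim that
$$\mathbb E_Q\big[1_{\mathcal B_T}\pi[\omega_Bv^{s'}]\big]\le2\eta^{-1}\pi[v^{|T|+s'}].$$
For $B=T$, drop the indicator and integrate. For $B\subsetneq T$, use $1_{\mathcal B_T}\le\eta^{-1}y_T1_{\mathcal B_T}$ and apply Lemma 1 to the two sets $B,T$. Its hypothesis holds because every subset of $B$ is a proper subset of $T$.

The integral of Eq. (13) over $\mathcal B_T$ is therefore at most
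$$C\big(\pi[v^j]+\bar v^s\pi[v^{|T|}]\big)\le 2C\pi[v^j].$$
Summing over $T$ and adding Step 1 completes the induction. ∎

## B Proof of Theorem 1

**Part (i).** Let $q_k(x)=\sum_{l=0}^{m-k}\binom{m-l}{k}x^l$. Pascal's rule gives $q_k(x)=\binom{m+1}{k+1}+(x-1)q_{k+1}(x)$. Iterating from $q_0$ and subtracting one, we obtain
$$\sum_{i=1}^mx^i=m+\sum_{j=1}^{k-1}\binom{m+1}{j+1}(x-1)^j+(x-1)^kq_k(x).$$
Substitute the backward shift in $N$ for $x$, and apply both sides to $S_0(N)$. The left side becomes $F_N-F_{N-m}=I(W;Z^N|Z^{N-m})$, and $(x-1)^j$ produces $S_j$. Rearranging gives Eq. (2).

**Part (ii).** Put $n=N-k$ and $p=k+1$. Condition on $Z^n$ and on the independent randomization of $\widehat Q$. The later observations form a Bayesian model with prior $\pi(\cdot|Z^n)$. Its MI at sample size $i$ averages to $F_{n+i}-F_n$. Apply Proposition 1 to this model with $Q=\widehat Q$, and take expectations.

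**Part (iii).** Let $\bar P_i$ be the posterior predictive law given $Z^i$, and set
$$D_i=\mathrm{KL}(P_W\|\bar P_i),\qquad B=\sum_{i=0}^{N-1}D_i,\qquad\widehat Q=\frac1{n+1}\sum_{i=0}^n\bar P_i .$$
By convexity and $n+1\ge N/k$, we have $\mathrm{KL}(P_W\|\widehat Q)\le kB/N$. It remains to bound $\|B\|_p$.

Let $\mathcal F_i=\sigma(W,Z^i)$. Bayes' rule gives
$$\imath_{i+1}-\imath_i=\ln\frac{dP_W}{d\bar P_i}(Z_{i+1}).$$
Hence $\mathbb E[\imath_{i+1}-\imath_i|\mathcal F_i]=D_i$, and $e^{-\imath_i}$ is a nonnegative supermartingale starting at one. By the maximal inequality, $\Gamma=-\min_{0\le i\le N}\imath_i\ge0$ satisfies $\Pr(\Gamma\ge t)\le e^{-t}$. With $\Xi=\imath_N^++\Gamma$,
$$\mathbb E\Big[\sum_{l=i}^{N-1}D_l\,\Big|\,\mathcal F_i\Big]=\mathbb E[\imath_N-\imath_i|\mathcal F_i]\le\mathbb E[\Xi|\mathcal F_i].$$

We now follow Garsia's argument. Let $\tau$ be the first $i$ with $D_0+\dots+D_i>t$. This is a stopping time, and $B-t\le\sum_{l=\tau}^{N-1}D_l$ on $\{B>t\}$. Therefore
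$$\mathbb E(B-t)^+\le\mathbb E[\Xi\,1\{B>t\}].$$
Multiply by $p(p-1)t^{p-2}$ and integrate over $0<t<a$. With $B_a=\min(B,a)$, we get $\mathbb EB_a^p\le p\,\mathbb E[\Xi B_a^{p-1}]$. Hölder's inequality and $a\to\infty$ give
$$\|B\|_p\le p\|\Xi\|_p\le C_p\|1+\imath_N^+\|_p .$$
Together with (ii), this proves Eq. (4).

Finally, $\imath_i$ is a submartingale, so $\|1+\imath_i^+\|_p$ is nondecreasing in $i$. Thus $\Lambda_p(N-l)\le2\Lambda_p(N)$ for $l\le N/2$. The weights in the last term of Eq. (2) sum to $m^{-1}\binom{m+1}{k+1}\le m^k$, which gives the remaining assertion. ∎

## C Proof of Theorem 2

Put $p=k+1$ and $n=N-k$. Since $N>k$, we have $n\ge\max(1,N/p)$.

**Upper bound.** For a finite parameter set, $\imath_N\le\ln(1/\pi(W))$ and
$$\Pr\big(\ln(1/\pi(W))>\ln K+t\big)\le e^{-t}.$$
Eq. (4) therefore gives $|S_k(N)|\le C_k(\ln K/N)^p$. Moreover, $S_0$ is nonnegative and nonincreasing, so
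$$|S_k(N)|\le2^kS_0(n)\le\frac{2^kF_{n+1}}{n+1}\le C_k\frac{\ln K}{N}.$$

**Lower bound for $\ln K\le N$.** Let $W$ be uniform on $\{1,\dots,K\}$, and put $\epsilon=(\ln K+p)/n\le2p$. The input is constant. The output is a random subset of $\{1,\dots,K\}\setminus\{W\}$ that contains each element independently with probability $1-e^{-\epsilon}$. Each observation thus rules out some wrong parameters, and the posterior is uniform on those not yet ruled out. Hence
$$F_i=\ln K-\mathbb E\ln\big(1+\mathrm{Bin}(K-1,e^{-i\epsilon})\big).$$

Let $\delta_j$ be the $j$-th forward difference of $t\mapsto\ln(1+t)$ at zero. Newton's formula gives $F_i=\ln K-f(i\epsilon-\ln K)$, where
$$f(x)=\sum_{j=1}^{K-1}\binom{K-1}{j}K^{-j}\delta_j\,e^{-jx}.$$
From $\ln(1+t)=\int_0^\infty e^{-s}(1-e^{-ts})\,ds/s$, we obtain
$$|\delta_j|=\int_0^\infty e^{-s}(1-e^{-s})^j\,\frac{ds}{s}\le\delta_1=\ln2 .$$
For $x\ge p$, we have $j^pe^{-(j-1)x}\le1$. The first term of $f^{(p)}$ therefore dominates:
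$$|f^{(p)}(x)|\ge\frac{K-1}{K}(\ln2)\,e^{-x}\Big(1-\sum_{j\ge2}\frac1{j!}\Big)\ge\frac{(3-e)\ln2}{2}\,e^{-x}.$$
By the mean value theorem for differences, $|\Delta^pF_n|=\epsilon^p|f^{(p)}(x)|$ for some $x\in[p,p+p\epsilon]\subseteq[p,p+2p^2]$. Thus $|S_k(N)|\ge c_k(\ln K/N)^p$.

**Lower bound for $\ln K>N$.** The preceding model with $2^N$ parameter values has $|S_k(N)|\ge c_k$. Take the product of $\lfloor\ln K/N\rfloor$ independent copies. It has at most $K$ parameter values, and $F_i$ is additive over the copies. This completes (i).

**Part (ii).** Let $\eta=N^{-q}\le1/2$. With probability $\eta$, draw $W$ from the model with $2^N$ values. Otherwise, let $W$ be one extra parameter that always produces a new symbol. One observation reveals which case holds. For $i\ge1$, the new MI is therefore the binary entropy of $\eta$ plus $\eta$ times the old MI. Since $n\ge1$, we get $|S_k(N)|\ge c_k\eta$.

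In the first case, $\imath_N\le q\ln N+N\ln2\le(q+1)N$. In the second, $\imath_N\le\ln2$. Hence $\|1+\imath_N^+\|_q\le C_k$. ∎

## D Proof of Theorem 3

Put $n=N-k$ and $p=k+1$, and assume $\mathsf d=\mathsf d(\varepsilon)<\infty$. Let $W'$ be a posterior draw given $Z^n$, conditionally independent of $W$. Taking $\widehat Q=P_{W'}$ in Eq. (3) gives
$$|S_k(N)|\le C_k\kappa^p\,\mathbb E\,h(W,W')^{2p}.\tag{14}$$

By Eq. (5), the model is dominated and hence separable under $h$. Fix $r>\varepsilon$. Choose a maximal set of centers with pairwise distances greater than $r/8$. Partition $\mathcal W$ into measurable cells $A_a$, each within distance $r/8$ of its center $a$. Call two centers *neighbors* if their distance lies in $(3r/4,9r/4]$. If $r<h(w,w')\le2r$, the centers of the cells of $w$ and $w'$ are neighbors. Each center has at most $e^{\mathsf d}$ neighbors.

Hellinger balls are convex. Mixtures over two neighboring cells are therefore at distance at least $r/2$, so their affinity $\int\sqrt{dP\,dP'}$ is at most $e^{-r^2/8}$.

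Let $m_a$ be the density of $\Pr(W\in A_a,\,Z^n\in\cdot)$. Given $W\in A_a$ and any past observations, the law of the next observation is a mixture over $A_a$. Integrating one coordinate at a time, starting with the last, gives for neighbors $a,a'$
$$\Pr(W\in A_a,W'\in A_{a'})=\int\frac{m_am_{a'}}{\sum_bm_b}\le\int\sqrt{m_am_{a'}}\le\sqrt{\pi(A_a)\pi(A_{a'})}\,e^{-nr^2/8}.$$
Sum over ordered pairs of neighbors, using $2\sqrt{xy}\le x+y$:
$$\Pr\big(r<h(W,W')\le2r\big)\le e^{\mathsf d-nr^2/8}.$$

Set $r_0^2=\varepsilon^2+16(1+\mathsf d)/n$. For $r=2^ir_0$ with $i\ge0$, the right side is at most $e^{-4^i}$. Hence
$$\mathbb E\,h(W,W')^{2p}\le r_0^{2p}\Big(1+\sum_{i\ge0}4^{(i+1)p}e^{-4^i}\Big)\le C_pr_0^{2p}.$$
Eq. (14) and $n\ge N/p$ finish the proof. ∎

**Remark (relatively finite variance).** Let $f=\ln(dP_w/dP_{w'})$, and suppose that $c_0\mathbb E_wf^2\le\mathbb E_wf<\infty$ for all pairs $w,w'$. The laws are then mutually absolutely continuous, and $\mathrm{KL}(P_w\|P_{w'})=\mathbb E_w[e^{-f}-1+f]$. On $\{f>2/c_0\}$, the integrand is at most $f\le c_0f^2/2$. On the complement, it is at most $C(c_0)(e^{-f/2}-1)^2$, since the ratio of the two functions has finite limits at $0$ and $-\infty$. Thus $\mathrm{KL}\le\mathrm{KL}/2+C(c_0)h^2$, which gives Eq. (5).

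## E Proofs of Theorems 4 and 5

**Proof of Theorem 4.** We first show that, for $q\ge0$,
$$x_N=o(N^{-q})\ \text{ and }\ \Delta^2x_N=O(N^{-q-2})\quad\Longrightarrow\quad\Delta x_N=o(N^{-q-1}).\tag{15}$$
Indeed,
$$|x_{N+m}-x_N-m\Delta x_N|\le m^2\sup_{i\ge N}|\Delta^2x_i|.$$
Taking $m=\lceil\delta N\rceil$ gives $\limsup_NN^{q+1}|\Delta x_N|\le C\delta$ for every $\delta>0$, which proves Eq. (15).

Let $H_N=\sum_{i\le N}1/i$, and choose $c'$ so that $E_N=F_N-\lambda H_N-c'\to0$. We have
$$\Delta^{k+1}H_N=\frac{(-1)^kk!}{(N+1)\cdots(N+k+1)}.$$
By hypothesis, $\Delta^{q+2}E_N=O(N^{-q-2})$ for each $q\ge0$. Applying Eq. (15) successively to $x=\Delta^qE$, for $q=0,1,\dots$, gives $\Delta^{k+1}E_N=o(N^{-k-1})$ for all $k\ge0$. This is the formula for $S_k(N)$. The formula for $T_N$ follows from Eq. (1). ∎

**Proof of Theorem 5.** The features lie in the range of $\Sigma$ almost surely. After projecting onto this range, we may assume that $\Sigma$ is a positive definite $r\times r$ matrix. Let
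$$G_n=\frac1n\sum_{i=1}^n\phi(X_i)\phi(X_i)^\top.$$
Choose $a$ with $\mathbb E[\phi\phi^\top1\{\|\phi\|\le a\}]\succeq3\Sigma/4$. Hoeffding's inequality for the entries of the truncated matrices gives
$$\Pr(G_n\not\succeq\Sigma/2)\le Ce^{-cn},\tag{16}$$
with constants depending on the model.

The posterior covariance is $V_n=(\alpha\,\mathrm{Id}+n\beta G_n)^{-1}\preceq\alpha^{-1}\mathrm{Id}$. By Eq. (16), $\mathbb E\|V_n\|^p=O(n^{-p})$ for each $p$. For an independent posterior draw $W'$, the conditional law of $W-W'$ given $Z^n$ is $\mathcal N(0,2V_n)$, and
$$\mathrm{KL}(P_W\|P_{W'})=\frac\beta2(W-W')^\top\Sigma(W-W').$$
Eq. (3) now gives $S_k(N)=O(N^{-k-1})$ for every $k\ge1$.

It remains to check the expansion of the MI. We have
$$F_n-\frac r2\ln n=\frac12\,\mathbb E\ln\det\Big(\frac{\mathrm{Id}}{n}+\frac\beta\alpha G_n\Big).$$
The log determinant converges almost surely to $\ln\det(\beta\Sigma/\alpha)$. Its positive part is at most $r+(\beta/\alpha)\operatorname{tr}G_n$, which is uniformly integrable by the $L^1$ law of large numbers. Its negative part is bounded on $\{G_n\succeq\Sigma/2\}$ and is always at most $r\ln n$, so it is uniformly integrable by Eq. (16). Hence $F_n-\frac r2\ln n$ converges, and Theorem 4 applies with $\lambda=r/2$. ∎
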